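# Adaptive Model Selection in Linear Mixed-Effects Models: A Counterexample and a Short Optimality Proof under Revised Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Shen and Mumford (2012, Theorem 2) state that a penalty chosen by data perturbation is asymptotically optimal for selecting linear mixed-effects models. We show by example that the theorem is false as printed, so it cannot be proved at full strength. We then give a short proof of both of its conclusions under different assumptions: a bounded parameter space, a Lipschitz likelihood, covariances bounded below, and a dimension that is small relative to the best attainable loss. The result covers penalties of at most logarithmic size, as used in the original simulations. It covers an unrestricted penalty under a further condition on the estimated degrees of freedom, or when the covariance is known and the full model is convex. The proof rests on one Gaussian moment bound.

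**Keywords:** Adaptive penalty; data perturbation; generalized degrees of freedom; Kullback–Leibler loss; linear mixed-effects models

## 1 Introduction

Fitting a linear mixed-effects model (LMM; Laird and Ware 1982) requires a choice of fixed effects, random effects and error covariance. Information criteria make this choice by charging a price $\lambda$ for each parameter; Müller, Scealy and Welsh (2013) give a review. Shen and Ye (2002) proposed estimating $\lambda$ through the generalized degrees of freedom (GDF) of Ye (1998). Shen, Huang and Ye (2004) and Shen and Huang (2006) developed the method further. Zhang, Shen and Mumford (2012), hereafter ZSM, extended it to LMMs. Their Theorem 2 asserts that the estimated penalty asymptotically matches the best one, in both risk and loss.

Their proof argues that the estimated GDF is asymptotically unbiased at a fixed $\lambda$, and then applies this at the data-dependent minimizer. Two known difficulties bear on the argument. First, minimizing an unbiased risk estimate introduces bias (Tibshirani and Rosset 2019; Cauchois, Ali and Duchi 2021). Second, small perturbations recover the divergence of a smooth fit (Ramani, Blu and Unser 2008; Oliveira, Lei and Tibshirani 2021), whereas the GDF of a selected fit has an additional boundary term (Tibshirani 2015; Mikkelsen and Hansen 2018).

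We do not prove the ZSM theorem under its printed assumptions, because it is false under them (Theorem 2 below). Its integrability assumption also excludes every comparison of finitely many linear mean models of unequal dimension with known covariance (Theorem 3).

Theorem 1 recovers both conclusions for bounded, regular families of moderate dimension, under one of three conditions on the search for $\lambda$. The idea is to show that the selected fit nearly maximizes the likelihood, and that every such fit has nearly minimal loss. The second step follows the exponential-moment method of Barron and Cover (1991) and Zhang (2006); see also Grünwald and Mehta (2020). That method is not ours. Applying it here removes the need for Stein identities, derivatives of the fit, and unbiasedness of the estimated GDF.

Section 2 fixes notation and Section 3 states the results. Section 4 gives two examples, Section 5 discusses their scope, and the Appendix contains the proofs.

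## 2 Loss and Adaptive Model Selection

### 2.1 Kullback–Leibler loss

Consider $m$ independent Gaussian clusters

$$Y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad b_i\sim N(0,\Psi),\quad \epsilon_i\sim N(0,\sigma^2\Lambda_i),\tag{1}$$

of sizes $n_i$, with $b_i$ independent of $\epsilon_i$. Put $N=\sum_in_i$, and let $N(\mu,\Sigma)$ be the true law of the stacked response $Y$.

A parameter $\theta\in\mathbb R^d$ specifies a law $N(\mu_\theta,\Sigma_\theta)$ with log-likelihood $\ell(\theta)$. Write $\ell_0$ for the log-likelihood of the true law. The loss used by ZSM is

$$\mathcal L(\theta)=\tfrac12\left[(\mu_\theta-\mu)'\Sigma_\theta^{-1}(\mu_\theta-\mu)+\log|\Sigma_\theta|+\operatorname{tr}(\Sigma\Sigma_\theta^{-1})\right]=H+K(\theta).\tag{2}$$

Here $K(\theta)=E\{\ell_0-\ell(\theta)\}$ is the Kullback–Leibler divergence, and $H=(N+\log|\Sigma|)/2$ is constant.

### 2.2 Adaptive model selection

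Each candidate model is a set $M\subset\mathbb R^d$ with $k_M\le d$ parameters. Let $\Theta$ be the union of the candidates, and put

$$K_*=\inf_\Theta K,\qquad \mathcal L_*=H+K_*.$$

For $\lambda>0$, the fit $\hat\theta_\lambda$ maximizes $\ell(\theta)-\lambda k_M$ over all $M$ and $\theta\in M$. We assume that these maximizers exist and are measurable. The adaptive penalty $\hat\lambda$ minimizes

$$-\ell(\hat\theta_\lambda)+\hat{\mathcal G}_\tau(\lambda),\tag{3}$$

where $\hat{\mathcal G}_\tau(\lambda)$ is the estimated GDF. To avoid questions of attainment, we allow any measurable $\hat\lambda$ at which (3) is within 1 of its infimum.

## 3 Data Perturbation and Optimality

### 3.1 The estimated degrees of freedom

Let $\tilde\Sigma$ be the covariance fitted by the most complex candidate. Put $Y^*=Y+\tau\tilde\Sigma^{1/2}U$, where $U$ is an independent standard normal vector. Starred moments are conditional on $Y$.

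Let $\hat\mu_{ij}$ and $\hat\sigma_{ijk}$ be the entries of the mean and inverse covariance of cluster $i$, selected from $Y^*$ with penalty $\lambda$. The estimator in Section 3.1 of ZSM, with exact conditional moments, is

$$\hat{\mathcal G}_\tau(\lambda)=\sum_{i,j,k}\left[\tau^{-2}\operatorname{cov}^*(\hat\sigma_{ijk}\hat\mu_{ij},Y^*_{ik})-\tfrac12\hat\pi^2_{ijk}c_{ijk}\right],\qquad c_{ijk}=\frac{\operatorname{cov}^*(\hat\sigma_{ijk},Y^*_{ij}Y^*_{ik})}{\operatorname{var}^*(Y^*_{ij}Y^*_{ik})}.\tag{4}$$

Here $\hat\pi^2_{ijk}\ge0$ is an estimate of $\pi^2_{ijk}=\operatorname{var}(Y_{ij}Y_{ik})$, which ZSM leave unspecified. The sign of the second term follows their covariance-penalty formula for the GDF.

### 3.2 Asymptotic optimality

The two conclusions at issue are

$$\frac{E\mathcal L(\hat\theta_{\hat\lambda})}{\inf_{\lambda>0}E\mathcal L(\hat\theta_\lambda)}\to1\tag{5}$$

and

$$\frac{\mathcal L(\hat\theta_{\hat\lambda})}{\inf_{\lambda>0}\mathcal L(\hat\theta_\lambda)}\to1\quad\text{in probability}.\tag{6}$$

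As in ZSM, first $\tau\to0+$ and then $m,n_i\to\infty$. The inner limit is taken as an upper limit of the error, so its existence is not presupposed.

**Theorem 1**—(asymptotic optimality). *Assume that:*

*(C1) (regularity) for a fixed $a>0$ and some $\rho=\rho_N\ge1$, we have $\Theta\subset[-N^a,N^a]^d$ and, for all $\theta,\theta'\in\Theta$,*
$$\Sigma\preceq\rho\,\Sigma_\theta,\qquad |\ell(\theta)-\ell(\theta')|\le B\|\theta-\theta'\|_\infty,$$
*where the random variable $B$ satisfies $EB\le N^a$;*

*(C2) (size of the loss) $\rho d\log N=o(|\mathcal L_*|)$ and $K_*=O(|\mathcal L_*|)$.*

*Then (5) and (6) hold in each of the following cases:*

*(i) $\hat\lambda$ is any data-dependent penalty in $(0,C\log N]$, with $C$ fixed;*

*(ii) $\hat\lambda$ minimizes (3) over $(0,\infty)$, and*
$$\limsup_{\tau\to0+}E\{\hat{\mathcal G}_\tau(1)-\inf_\lambda\hat{\mathcal G}_\tau(\lambda)\}=o(|\mathcal L_*|);$$

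*(iii) $\hat\lambda$ minimizes (3) over $(0,\infty)$, the covariance is known, $\mu_\theta=X\theta$, and $\Theta$ is a closed convex set that is itself a candidate.*

The simulations of ZSM search over $(0,3\log N)$, which falls under case (i) whatever the perturbation size, Monte Carlo size or variance estimate. The infima in (5) and (6) always range over all $\lambda>0$. The second part of (C2) is automatic if $H\ge0$ or if some candidate contains the true law.

### 3.3 The original assumptions

ZSM claim (5) under the first three of the following assumptions, and (6) under all four.

- (H1) $E\sup_{0<\tau<\delta}|\hat{\mathcal G}_\tau(\lambda)|<\infty$ for some $\delta>0$ and $\lambda>0$.
- (H2) $\inf_\lambda|\mathcal L(\hat\theta_\lambda)|>0$.
- (H3) $E\{(\hat\pi^2_{ijk}-\pi^2_{ijk})c_{ijk}\}\to0$ for all $i,j,k$.
- (H4) $\sup_\lambda|\mathcal L(\hat\theta_\lambda)/E\mathcal L(\hat\theta_\lambda)-1|\to0$.

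Their statement of (H3) has an unconditional variance in the denominator of $c_{ijk}$, while their proof has the conditional one. The next result applies to both versions.

**Theorem 2**—(insufficiency of the assumptions). *In Example 2 below, let $\hat\pi^2_{ijk}$ be any nonnegative estimates.*

*(a) Assumptions (H1)–(H4) hold. Indeed, for every fixed $\lambda$ and all $n>\lambda^{-2}$, we have $\hat{\mathcal G}_\tau(\lambda)=m$ and $c_{ijk}=0$ for all $\tau,i,j,k$.*

*(b) If $\hat\pi^2_{ijk}=\pi^2_{ijk}$, the expression in (H3) vanishes for all $\lambda$ at every sample size. If $\hat\pi^2_{ijk}=0$, then (H1) holds for all $\lambda$ at every sample size.*

*(c) Both (5) and (6) fail. In the limit both ratios exceed $1.19$, the second with probability tending to one.*

Reading (H1) as a condition on every $\lambda$ therefore does not rescue the theorem. The assumption is also very restrictive.

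**Theorem 3**—(integrability and selection). *Suppose that the covariance is known and that the candidates are finitely many distinct linear subspaces of means, with dimensions $k_M$. If (H1) holds for even one $\lambda$, then all candidates have the same dimension.*

In that setting the ZSM theorem is true for a degenerate reason: the fit does not depend on $\lambda$, so both ratios equal one.

## 4 Examples

**Example 1** (LMMs of fixed dimension). In (1), let $d$ and the number of random effects be fixed, let the covariates be bounded, and let $\Theta$ be a fixed bounded set containing the true parameter. The matrix $\Psi$ may be singular, so candidates may omit random effects. Suppose that the matrices $\sigma^2\Lambda_i$ have eigenvalues in a fixed interval $[c,1/c]$, and are uniformly Lipschitz in $\theta$ in operator norm.

Then $\Sigma_\theta\succeq cI$ and $\|\Sigma\|=O(\max_in_i)$, so we can take $\rho=O(\max_in_i)$. The maps $\theta\mapsto\Sigma_\theta$ and $\theta\mapsto\mu_\theta$ have Lipschitz constants $O(N)$ and $O(\sqrt N)$. Hence $B$ can be a constant multiple of $N(N+|Y|^2)$, and (C1) holds with $a=3$ for large $N$.

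If the true errors have covariance $\sigma^2I$, then cluster $i$ contributes $n_i\log\sigma^2+O(\log n_i)$ to $\log|\Sigma|$. Since $K_*=0$, this gives $\mathcal L_*/N\to(1+\log\sigma^2)/2$. Thus (C2) holds whenever $\sigma^2\ne1/e$ and $(\max_in_i)\log N=o(N)$. For clusters of equal size $n$, the last condition is just $\log n=o(m)$.

**Example 2** (covariance structure selection). Take $n_i=n\ge4$, put $\varepsilon=n^{-1/2}$, and let the $Y_{ij}$ be independent $N(0,1/e)$ variables. This choice gives $H=0$, so (2) is exactly the Kullback–Leibler divergence.

The candidates have no random effects and have diagonal covariance. In every candidate, the first observation of each cluster has its own free mean, and all other means are zero. There is one candidate for each set $S\subset\{(i,j):j\ge2\}$. It gives $Y_{ij}$ variance $v_{ij}/e$, where $v_{ij}$ is free in $[1-\varepsilon,1]$ for $(i,j)\in S$ and equals 1 otherwise. Thus $k_S=m+|S|$, and every candidate contains the true law. Ties are resolved in favor of the larger model.

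## 5 Discussion

Example 2 isolates the gap in the original argument. Each fixed penalty eventually selects the smallest model, whose GDF is estimated without error. The minimizing penalty, however, drifts to zero and overfits. Assumptions made one $\lambda$ at a time cannot control it.

Theorem 1 is a replacement for the ZSM theorem, and its assumptions do not follow from (H1)–(H4). It also shows that (5) and (6) are weak properties when the constant $H$ dominates the loss, since AIC and BIC then satisfy them too. The proof uses only that $H$ is constant. It therefore applies with $K$ itself as the loss, where (C2) becomes $\rho d\log N=o(K_*)$.

We leave one strengthening of the original assumptions undecided. It requires (H1) for every $\lambda$ at every sample size, together with (H3) uniformly in $\lambda$. By Theorem 3, such a result would not cover even the decision to include one covariate when the covariance is known.

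## Appendix

Theorem 1 follows from a bound that holds for any estimator.

### Lemma 1

*Assume (C1). Let $\hat\theta$ be any estimator with values in $\Theta$, and let $\Delta=\sup_\Theta\ell-\ell(\hat\theta)$. For $0<\eta<1$,*

$$(1-\eta)EK(\hat\theta)\le K_*+E\Delta+\frac{2\rho d}{\eta}\log(3N^{2a})+2.\tag{7}$$

### Proof of Lemma 1

Put $s=\eta/(2\rho)$ and $T(\theta)=\ell(\theta)-\ell_0+(1-\eta)K(\theta)$. We first show that $Ee^{sT(\theta)}\le1$ for each $\theta\in\Theta$.

After an affine change of coordinates, the data are independent standard normal variables $W_l$, and $\theta$ specifies independent laws $N(u_l,1/r_l)$ with $0<r_l\le\rho$. Then

$$K(\theta)=\tfrac12\sum_l(r_l-1-\log r_l+r_lu_l^2),$$

$$\ell(\theta)-\ell_0+K(\theta)=\sum_l\left[\tfrac12(1-r_l)(W_l^2-1)+r_lu_lW_l\right].$$

Let $x_l=s(1-r_l)$, so that $|x_l|\le1/2$. Gaussian integration gives

$$\begin{aligned}\log Ee^{s\{\ell(\theta)-\ell_0+K(\theta)\}}&=\sum_l\left[\frac{-\log(1-x_l)-x_l}{2}+\frac{s^2r_l^2u_l^2}{2(1-x_l)}\right]\\&\le s^2\sum_l\left[\tfrac12(r_l-1)^2+r_l^2u_l^2\right]\le2\rho s^2K(\theta)=s\eta K(\theta).\end{aligned}$$

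The first inequality uses $-\log(1-x)-x\le x^2$ for $|x|\le1/2$. The second uses $r-1-\log r=\int_1^r(t-1)t^{-1}dt\ge(r-1)^2/(2\rho)$. Hence $Ee^{sT(\theta)}\le1$.

Cover $\Theta$ by $J\le(3N^{2a})^d$ cubes of side $N^{-a}$, and choose a point $\theta_j\in\Theta$ in each. Within a cube, $\ell$ varies by at most $N^{-a}B$, so $K$ varies by at most 1. By Jensen's inequality,

$$E\sup_\Theta T\le E\max_jT(\theta_j)+2\le s^{-1}\log J+2.$$

Finally, for every fixed $\theta\in\Theta$,

$$(1-\eta)K(\hat\theta)=T(\hat\theta)+\ell_0-\ell(\hat\theta)\le\sup_\Theta T+\Delta+\ell_0-\ell(\theta).$$

Taking expectations and then the infimum over $\theta$ gives (7). ∎

### Proof of Theorem 1

Write $\Delta_\lambda=\sup_\Theta\ell-\ell(\hat\theta_\lambda)$. The definition of $\hat\theta_\lambda$ gives $\Delta_\lambda\le\lambda d$. When $\hat\lambda$ minimizes (3) over $(0,\infty)$, it follows that

$$\Delta_{\hat\lambda}\le1+\lambda d+\hat{\mathcal G}_\tau(\lambda)-\hat{\mathcal G}_\tau(\hat\lambda)\qquad\text{for every }\lambda>0.\tag{8}$$

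We claim that $\limsup_{\tau\to0+}E\Delta_{\hat\lambda}=o(|\mathcal L_*|)$. In case (i), this follows from $\Delta_{\hat\lambda}\le Cd\log N$. In case (ii), take $\lambda=1$ in (8). Case (iii) is checked at the end.

Apply Lemma 1, divide by $|\mathcal L_*|$, pass to the limit using (C2), and let $\eta\to0$. This gives

$$0\le E\mathcal L(\hat\theta_{\hat\lambda})-\mathcal L_*=o(|\mathcal L_*|).$$

The same holds for the constant penalty 1, because $\Delta_1\le d$. Since $\mathcal L_*\le\inf_\lambda E\mathcal L(\hat\theta_\lambda)\le E\mathcal L(\hat\theta_1)$, we obtain (5). Since $\mathcal L_*\le\inf_\lambda\mathcal L(\hat\theta_\lambda)\le\mathcal L(\hat\theta_{\hat\lambda})$, Markov's inequality gives (6).

For case (iii), change coordinates so that $\Sigma=I$, and let $\hat\mu_\lambda(y)$ be the fitted mean. Then (4) reads

$$\hat{\mathcal G}_\tau(\lambda)=\tau^{-1}E^*\,U'\{\hat\mu_\lambda(Y+\tau U)-\hat\mu_\lambda(Y)\}.$$

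Adding the optimality inequalities for the fits at $y$ and $z$ gives $(y-z)'\{\hat\mu_\lambda(y)-\hat\mu_\lambda(z)\}\ge0$. Thus $\hat{\mathcal G}_\tau\ge0$.

Let $\Pi$ be the projection onto the convex set $X\Theta$. Then

$$|\hat\mu_\lambda(y)-\Pi(y)|^2\le|y-\hat\mu_\lambda(y)|^2-|y-\Pi(y)|^2\le2\lambda d.$$

So, as $\lambda\to0$, $\hat{\mathcal G}_\tau(\lambda)$ tends to $\tau^{-1}E^*U'\{\Pi(Y+\tau U)-\Pi(Y)\}$. This is at most $d$, because $\Pi$ is 1-Lipschitz, takes values in the column space of $X$, and depends only on the component of its argument in that space. Letting $\lambda\to0$ in (8) gives $\Delta_{\hat\lambda}\le1+d$. ∎

### Proof of Theorem 2

Put $x_{ij}=eY_{ij}^2$; these are independent $\chi^2_1$ variables. Freeing the variance of an observation with $x_{ij}=x$ raises the log-likelihood by

$$h(x)=\max_{1-\varepsilon\le v\le1}\tfrac12(x-x/v-\log v).$$

The maximum is attained at $v(x)=\min\{1,\max(x,1-\varepsilon)\}$. The function $h$ decreases strictly on $[0,1]$, vanishes beyond 1, and satisfies $h(0)\le\varepsilon$.

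Penalty $\lambda$ selects $S_\lambda=\{(i,j):j\ge2,\ h(x_{ij})\ge\lambda\}$, with loss

$$\mathcal L(\hat\theta_\lambda)=\tfrac12\sum_ix_{i1}+\sum_{S_\lambda}g(v(x_{ij})),\qquad g(v)=\tfrac12(\log v+1/v-1).\tag{9}$$

The function $g$ is nonnegative and decreasing on $(0,1]$. Its power series gives $\varepsilon^2/4\le g(1-\varepsilon)\le\varepsilon^2$. Since $S_\lambda$ is empty for $\lambda>\varepsilon$,

$$\inf_\lambda\mathcal L(\hat\theta_\lambda)=\tfrac12\sum_ix_{i1},\qquad\inf_\lambda E\mathcal L(\hat\theta_\lambda)=m/2.\tag{10}$$

The first term of (4) sums to $m$, with one unit from each free mean. The fitted inverse covariance is diagonal, and $\hat\sigma_{ijj}$ is a nonincreasing function of $Y_{ij}^{*2}$. Therefore $c_{ijj}\le0$, and

$$\hat{\mathcal G}_\tau(\lambda)=m+\tfrac12\sum_{i,j}\hat\pi^2_{ijj}|c_{ijj}|\ge m.\tag{11}$$

*Parts (a) and (b).* For $\lambda>\varepsilon$, the fitted covariance is constant, so every $c_{ijk}$ vanishes and $\hat{\mathcal G}_\tau(\lambda)=m$. This proves (H1) and (H3), and (10) proves (H2) almost surely.

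Each observation with $j\ge2$ contributes to (9) a nonincreasing function of $x_{ij}$ with values in $[0,\varepsilon^2]$. Let $D$ be the Kolmogorov distance between the empirical law of these $x_{ij}$ and the $\chi^2_1$ law. Integration by parts gives

$$\sup_\lambda|\mathcal L(\hat\theta_\lambda)-E\mathcal L(\hat\theta_\lambda)|\le\tfrac12\Big|\sum_i(x_{i1}-1)\Big|+\varepsilon^2m(n-1)D.$$

The right side is $o_p(m)$ by the law of large numbers and the Glivenko–Cantelli theorem. With (10), this proves (H4). Part (b) is immediate from (H3) and (11).

*Part (c).* Take $\lambda_0=h(1/4)$. Then

$$\lambda_0=\tfrac12\left[-\log(1-\varepsilon)-\frac{\varepsilon}{4(1-\varepsilon)}\right]\ge\frac\varepsilon4.$$

At this penalty and for $j\ge2$, $\hat\sigma_{ijj}$ takes one of two values according as $eY_{ij}^{*2}\le1/4$ or not. Almost surely no $x_{ij}$ equals $1/4$, so the conditional variance of $\hat\sigma_{ijj}$ is exponentially small in $\tau^{-2}$. On the other hand, $\operatorname{var}^*(Y_{ij}^{*2})$ is at least a constant times $\tau^4$. The Cauchy–Schwarz inequality gives $c_{ijj}\to0$, and hence $\hat{\mathcal G}_\tau(\lambda_0)\to m$ as $\tau\to0+$.

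By (3) and (11), almost surely, for all sufficiently small $\tau$,

$$\ell(\hat\theta_{\lambda_0})-\ell(\hat\theta_{\hat\lambda})\le2.$$

The sets $S_\lambda$ are nested, and dropping an element of $S_{\lambda_0}$ lowers the log-likelihood by at least $\varepsilon/4$. Thus $S_{\hat\lambda}$ omits at most $8/\varepsilon$ elements of $S_{\lambda_0}$. Each retained element has fitted variance factor $1-\varepsilon$, so (9) yields

$$\liminf_{\tau\to0+}\mathcal L(\hat\theta_{\hat\lambda})\ge\tfrac12\sum_ix_{i1}+\frac{|S_{\lambda_0}|}{4n}-2\varepsilon.$$

Here $|S_{\lambda_0}|$ is binomial with $m(n-1)$ trials and success probability $p=P(\chi^2_1\le1/4)>0.382$. Compare with (10), using Fatou's lemma for (5) and the law of large numbers for (6). Both ratios are asymptotically at least $1+p/2>1.19$. ∎

### Proof of Theorem 3

Change coordinates so that $\Sigma=I$, and let $\Pi_M$ be the orthogonal projection onto $M$. Put

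$$\phi(y)=\max_M\{\tfrac12|\Pi_My|^2-\lambda k_M\}.$$

Ties lie in the zero sets of finitely many nonzero quadratic polynomials, which form a closed null set. Off this set, the selected model is locally constant and $\nabla\phi(y)$ is the fitted mean. Write $k(y)$ for the selected dimension.

Let $\phi_\tau(y)=E\phi(y+\tau U)$, and let $\nabla^2$ denote the Laplacian. Gaussian integration by parts shows that, at data $y$,

$$\hat{\mathcal G}_\tau(\lambda)=\tau^{-1}E\,U'\nabla\phi(y+\tau U)=\nabla^2\phi_\tau(y).$$

Off the ties, this tends to $k(y)$ as $\tau\to0+$. Indeed, near $y$ the function $\phi$ is a quadratic with Laplacian $k(y)$, and $\nabla\phi$ grows at most linearly.

The density of $Y$ is bounded below on compact sets, so (H1) supplies a locally integrable dominating function. Therefore $\nabla^2\phi=k$ in the sense of distributions.

A continuous function with bounded distributional Laplacian is $C^1$. Locally, it is the sum of a harmonic function and the Newtonian potential of a bounded integrable function, and such a potential is $C^1$ (Gilbarg and Trudinger 2001, Lemma 4.1). Hence $y'\nabla\phi(y)-2\phi(y)$ is continuous. Off the ties it equals $2\lambda k(y)$, which takes finitely many values. It follows that $k$ is constant.

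Near the origin, $k$ is the smallest candidate dimension. Now choose $y$ in a candidate of largest dimension but in no candidate of smaller dimension. For large $t$, $k$ equals the largest dimension near $ty$. The smallest and largest dimensions therefore agree. ∎
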